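# A Short Justification of Perturbation Inference for Regularized Regression Estimates in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Minnier, Tian and Cai proposed estimating the distribution of a regularized regression estimator by refitting it with random positive weights. We give a short proof of the validity of their method when the dimension and the true parameter are fixed. One inequality yields both the rate and the linear expansion of the initial, regularized and perturbed estimators, and a second yields exact zeros. For convex losses we need only the original regularity conditions and the standard tuning rates. For nonconvex losses we add a tail condition on the weights, satisfied by exponential weights, and, for exact zeros only, a stochastic Lipschitz condition. Counterexamples show that neither can simply be omitted, so the original statement is false in its literal generality. We also correct an unconditional variance and the tuning rate for the $L_q$ penalty.

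KEY WORDS: Adaptive LASSO; M-estimation; Multiplier bootstrap; Oracle property; Variable selection.

## 1. INTRODUCTION

Studies that relate a clinical outcome to many candidate markers commonly use a penalty to select markers and estimate their effects in one step. The SCAD (Fan and Li 2001), the adaptive LASSO (ALASSO; Zou 2006) and the one-step estimators of Zou and Li (2008) are standard choices. To attach a measure of uncertainty to such estimates, Minnier, Tian and Cai (2010; henceforth MTC) adapted the perturbation scheme of Jin et al. (2001). Their main result is that the perturbed estimator selects the true model and that, given the data, its fluctuation about the original estimate reproduces the sampling distribution. The loss may be nonsmooth, nonconvex and misspecified.

The proof in MTC follows the pattern of Fan and Li (2001). It establishes in turn consistency, the root-$n$ rate, sparsity and the limit of the reduced problem. It refers elsewhere for the initial estimator and to parallel arguments for the unperturbed one. For convex criteria, Zou (2006) and Zou and Li (2008) combine epi-convergence with optimality conditions, and Wang et al. (2018) use epi-convergence for a bootstrap in quantile regression. Das et al. (2019) obtain second order results for a modified perturbation scheme in the linear model by Edgeworth expansion.

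In this paper we compare the value of the criterion at its minimizer with its value at one explicit point, the linearized oracle estimator. This gives the expansion of the whole vector before anything is known about its rate or its support. No separate rate argument, reduced problem, argmin theorem, optimality condition or multiplier central limit theorem for processes is needed, and one lemma covers all four estimators.

The ingredients are classical, and our contribution to the proof is their arrangement. Comparison with the minimizer of an approximating quadratic appears in Pollard (1985) and van der Vaart (1998, Theorem 5.23). Absorbing the score into the penalty is the usual basic inequality for the LASSO (Bühlmann and van de Geer 2011, Chapter 6). The comparison that gives exact zeros is that of Fan and Li (2001) and MTC. We handle the weights through their level sets, as in the multiplier inequalities of van der Vaart and Wellner (1996, Section 2.9) and Han and Wellner (2019).

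The result cannot be proved exactly as printed in MTC. Our statement differs in four places.

1. The *unconditional* limiting covariance of the perturbed estimator is twice the stated one. The conditional covariance, which is the one used for inference, is unchanged.
2. The $L_q$ penalty needs the tuning rates of Zou and Li (2008), rather than those for the SCAD.
3. For nonconvex losses, a finite variance of the weights is not enough. We identify the exact tail condition.
4. For nonconvex losses, an expansion about the true parameter does not imply exact zeros. We add a Lipschitz condition for that conclusion.

These remarks concern the 2010 working paper. We make no claim of error about the journal version (Minnier et al. 2011).

Section 2 states the conditions and the theorem, Section 3 gives the counterexamples behind items 3 and 4, and Section 4 discusses scope. The proofs are in the Appendix, with the main argument in A.1.

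## 2. PERTURBED ESTIMATORS

Let $D_i=(y_i,x_i^{\mathsf T})^{\mathsf T}$, $i=1,\dots,n$, be independent with common law $P$, where $x_i\in\mathbb R^p$ and $p$ is fixed. The loss is $L_\theta(D)=\ell(y,\alpha+\beta^{\mathsf T}x)$. The parameter $\theta=(\alpha,\beta^{\mathsf T})^{\mathsf T}$ has coordinates numbered $0,\dots,p$ and ranges over a compact set $\Omega$. Let $G,G_1,G_2,\dots$ be i.i.d. positive variables with mean and variance one, independent of the data $\mathcal X$. Define

$$
\widetilde\theta^*=\operatorname*{argmin}_{\theta\in\Omega}\frac1n\sum_{i=1}^nG_iL_\theta(D_i),\qquad
\widehat\theta^*=\operatorname*{argmin}_{\theta\in\Omega}\Big\{\frac1n\sum_{i=1}^nG_iL_\theta(D_i)+\sum_{j=1}^pp'_{\lambda_n^*}(|\widetilde\beta_j^*|)\,|\beta_j|\Big\}.
$$

The unperturbed estimators $\widetilde\theta$ and $\widehat\theta$ are defined in the same way, with unit weights and tuning parameter $\lambda_n$. As in MTC, minimizers are taken to exist. Any measurable choice is allowed, and $\infty\cdot0=0$. Both $\lambda_n$ and $\lambda_n^*$ obey the rates in Table 1.

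*Table 1: Penalties and tuning rates.*

| Penalty | $p'_\lambda(t)$ | Rates |
|---|---|---|
| ALASSO | $n^{-1/2}\lambda/t$ | $\lambda_n\to0,\ n^{1/2}\lambda_n\to\infty$ |
| SCAD, $a>2$ | $\lambda I(t\le\lambda)+\frac{(a\lambda-t)_+}{a-1}I(t>\lambda)$ | $\lambda_n\to0,\ n^{1/2}\lambda_n\to\infty$ |
| $L_q$, $0<q<1$ | $q\lambda t^{q-1}$ | $n^{1/2}\lambda_n\to0,\ n^{1-q/2}\lambda_n\to\infty$ |

The last row is from Zou and Li (2008, Theorem 4), on whose calculations MTC rely for this penalty. Even for least squares with an orthonormal design, the $L_q$ penalty shrinks a nonzero coefficient by an amount of order $\lambda_n$, so $n^{1/2}\lambda_n\to0$ is needed.

### 2.1 Regularity Conditions

Write $\mathbb G_nf=n^{-1/2}\sum_{i\le n}\{f(D_i)-Pf\}$ and $\|\mathbb G_n\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb G_nf|$. The symbols $\mathrm{pr}$, $E$, $o_P$ and $O_P$ refer to the joint law of the data and the weights, in the outer sense where necessary. The conditions of MTC are as follows.

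**C1.** The function $\theta\mapsto PL_\theta$ is twice continuously differentiable. Its unique minimizer $\theta_0$ is interior to $\Omega$, and its Hessian $\mathbb A$ at $\theta_0$ is positive definite.

**C2.** The class $\{L_\theta:\theta\in\Omega\}$ is Glivenko–Cantelli.

**C3.** There is a vector function $U(D)$ such that, with $r_h=(L_{\theta_0+h}-L_{\theta_0}-U^{\mathsf T}h)/\|h\|$ and $r_0=0$:

- (a) $\mathbb B=P(UU^{\mathsf T})$ is finite and positive definite;
- (b) $\|h\|Pr_h=\frac12h^{\mathsf T}\mathbb Ah+o(\|h\|^2)$ as $h\to0$;
- (c) $Pr_h^2\to0$ as $h\to0$;
- (d) $\{r_h:\|h\|\le\delta\}$ is Donsker for some $\delta>0$.

Let $\mathcal A=\{0\}\cup\{j\ge1:\beta_{0j}\ne0\}$, so that the intercept is always active. Define $\widehat{\mathcal A}$ and $\widehat{\mathcal A}^*$ likewise from $\widehat\theta$ and $\widehat\theta^*$. Let $\theta^\circ$ denote $\theta$ with its coordinates outside $\mathcal A$ set to zero. The next two conditions are used only for nonconvex losses.

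**C4.** $\int_0^\infty\mathrm{pr}(G>s)^{1/2}\,ds<\infty$.

**C5.** For some $\delta>0$, $\sup_nE\|\mathbb G_n\|_{\mathcal Q}<\infty$, where
$$\mathcal Q=\big\{(L_\theta-L_{\theta^\circ})/\|\theta-\theta^\circ\|:\ \|\theta-\theta_0\|\le\delta,\ \theta\ne\theta^\circ\big\}.$$

Condition C4 holds if $G$ has a moment of any order above two, and hence for the exponential weights used by MTC. Condition C5 holds if $\mathcal Q$ is Donsker. It also holds if $L_\theta$ is continuously differentiable near $\theta_0$ with partial derivatives forming a Donsker class, since each member of $\mathcal Q$ is then an average of directional derivatives.

Each condition supplies a step that MTC use without proof. They treat the Donsker property as preserved under multiplication by $G$, which is the role of C4. In proving their (A.3), they bound the difference of two remainders in terms of the distance between the two parameter values, which is the role of C5. Conditions comparing two moving parameter values are not new; see Jin et al. (2001) and Chi (2010). As we recall it, the journal version of MTC also adopts one.

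### 2.2 Validity of the Perturbation Method

Let $\mathbb A_{11}$ and $\mathbb B_{11}$ be the blocks indexed by $\mathcal A$, and put $V=\mathbb A_{11}^{-1}\mathbb B_{11}\mathbb A_{11}^{-1}$.

**Theorem 1.** *Assume C1–C3 and the rates in Table 1.*

*(a) (Distribution.) Under C4, $\widehat\theta_{\mathcal A^c}$ and $\widehat\theta^*_{\mathcal A^c}$ are $o_P(n^{-1/2})$,*
$$
n^{1/2}(\widehat\theta-\theta_0)_{\mathcal A}\to_dN(0,V),\qquad n^{1/2}(\widehat\theta^*-\theta_0)_{\mathcal A}\to_dN(0,2V),
$$
*and*
$$
\sup_z\Big|\mathrm{pr}\{n^{1/2}(\widehat\theta^*-\widehat\theta)_{\mathcal A}\le z\mid\mathcal X\}-\mathrm{pr}\{n^{1/2}(\widehat\theta-\theta_0)_{\mathcal A}\le z\}\Big|\to_p0.\tag{1}
$$

*(b) (Selection.) Under C4 and C5, $\mathrm{pr}(\widehat{\mathcal A}=\widehat{\mathcal A}^*=\mathcal A)\to1$ and $\mathrm{pr}(\widehat{\mathcal A}^*=\mathcal A\mid\mathcal X)\to_p1$.*

*(c) (Convex losses.) If $\ell(y,\cdot)$ is convex for every $y$, the conclusions of (a) and (b) hold without C4 and C5.*

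Part (c) applies to the least squares, logistic, Poisson, Huber, quantile and hinge losses whenever C1–C3 hold.

## 3. EXAMPLES: TWO IRREGULAR LOSSES

The examples play no part in the proof of Theorem 1. They show why its nonconvex case needs more than C1–C3.

**Proposition 1.** *Take any penalty and rates from Table 1.*

*(i) There is a model with a continuous loss, satisfying C1–C3, for which $\limsup_n\mathrm{pr}(\widehat{\mathcal A}=\mathcal A)\le1/2$. The same bound holds for $\widehat{\mathcal A}^*$ whenever the weights satisfy C4.*

*(ii) For every weight distribution that violates C4, there is a model satisfying C1–C3 for which the conclusions of Theorem 1(a) do not all hold.*

Thus C4 is necessary and sufficient for Theorem 1(a) to hold for all models satisfying C1–C3. A tail of order $(s\log s)^{-2}$ violates C4 although the variance is finite. Part (ii) is an analogue for estimators of the result of Ledoux and Talagrand (1986) that this condition is necessary in the multiplier central limit theorem.

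## 4. DISCUSSION

The proof separates two questions that are usually treated together. The distributional approximation requires only that the null coefficients be $o_P(n^{-1/2})$, which follows from an expansion at $\theta_0$. Exact zeros require a bound on the slope of the criterion near the estimate. In the model of Proposition 1(i), perturbation with exponential weights estimates the distribution correctly although selection is inconsistent.

We do not claim that C5 is the weakest possible condition. It enters only through the slope bound (A.4), and anything that gives this bound can replace it. Like the result of MTC, Theorem 1 is pointwise in $\theta_0$; see Pötscher and Schneider (2009) for the obstacles to uniformity. We do not treat convergence of resampling moments, or the highest density regions and bias correction that MTC also propose.

## APPENDIX

### A.1 Justification of Theorem 1(a) and (b)

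We use two textbook facts about the *unweighted* empirical process. They say that the convergence in the definitions of Glivenko–Cantelli and Donsker classes also holds in mean (van der Vaart and Wellner 1996, Section 2.4, Lemma 2.3.11 and Corollary 2.3.12).

**F1.** If $\mathcal F$ is Glivenko–Cantelli, then $m^{-1/2}E\|\mathbb G_m\|_{\mathcal F}$ is finite and tends to zero.

**F2.** If $\mathcal F$ is Donsker, then $\sup_mE\|\mathbb G_m\|_{\mathcal F}<\infty$, and $E\sup\{|\mathbb G_m(f-g)|:f,g\in\mathcal F,\ P(f-g)^2\le\eta\}\to0$ as $m\to\infty$ and $\eta\to0$.

To treat all estimators together, let either $W_i\equiv1$ or $W_i=G_i$, with average $\overline W\to_p1$. Put

$$
M_n(\theta)=\frac1n\sum_iW_i(L_\theta-L_{\theta_0})(D_i),\qquad M(\theta)=P(L_\theta-L_{\theta_0}),
$$

and $\mathbb G_n^Wf=n^{-1/2}\sum_iW_i\{f(D_i)-Pf\}$. Then

$$
M_n(\theta)=\overline W M(\theta)+n^{-1/2}\mathbb G_n^W(L_\theta-L_{\theta_0}).\tag{A.1}
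$$

By C1, $M(\theta_0+h)=\frac12h^{\mathsf T}\mathbb Ah+o(\|h\|^2)$, so C3(b) gives $PU=0$. Hence $Z=n^{-1/2}\sum_iW_iU(D_i)=O_P(1)$. Let $Q(u)=Z^{\mathsf T}u+\frac12u^{\mathsf T}\mathbb Au$.

**Lemma 1.** *Assume C1–C4. Then*
$$\sup_\Omega|M_n-M|=o_P(1),\tag{A.2}$$
*and for every random $\theta_n\to_p\theta_0$, with $u_n=n^{1/2}(\theta_n-\theta_0)$,*
$$nM_n(\theta_n)=Q(u_n)+o_P(1+\|u_n\|^2).\tag{A.3}$$
*If also C5 holds and $u_n=O_P(1)$, then*
$$|M_n(\theta_n)-M_n(\theta_n^\circ)|\le O_P(n^{-1/2})\,\|\theta_n-\theta_n^\circ\|.\tag{A.4}$$

*Proof.* Fix classes $\mathcal F_n$ and $\gamma\in\{\frac12,1\}$. For $J\subset\{1,\dots,n\}$, let $H_J$ be the least measurable majorant of $\sup_{f\in\mathcal F_n}|\sum_{i\in J}\{f(D_i)-Pf\}|$. If $|J|=m$, then $EH_J=m^\gamma c_n(m)$, where $c_n(m)=m^{1/2-\gamma}E\|\mathbb G_m\|_{\mathcal F_n}$ and $c_n(0)=0$.

The set $J_s=\{i\le n:W_i>s\}$, of size $N_s$, is independent of the data, and $W_i=\int_0^\infty I(i\in J_s)\,ds$. Therefore

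$$
n^{1/2-\gamma}E\|\mathbb G_n^W\|_{\mathcal F_n}\le n^{-\gamma}E\int_0^\infty H_{J_s}\,ds=\int_0^\infty E\{(N_s/n)^\gamma c_n(N_s)\}\,ds.\tag{A.5}
$$

If $c_n(m)\le C$, Jensen's inequality bounds the integrand by $C\,\mathrm{pr}(W_1>s)^{1/2}$, which is integrable by C4. So (A.5) is bounded. If moreover $c_n(m)\to0$ as $m,n\to\infty$, then (A.5) tends to zero by dominated convergence, because for each $s$ either $N_s\to\infty$ or $N_s\equiv0$ almost surely.

For (A.2), take $\gamma=1$ and $\mathcal F_n=\{L_\theta:\theta\in\Omega\}$, and use F1, (A.1) and the boundedness of $M$.

For (A.3), choose $\delta_n\to0$ with $\mathrm{pr}(\|\theta_n-\theta_0\|>\delta_n)\to0$. Take $\gamma=\frac12$ and $\mathcal F_n=\{r_h:\|h\|\le\delta_n\}$. By C3(c), C3(d) and F2 with $g=r_0=0$, we get $\|\mathbb G_n^W\|_{\mathcal F_n}=o_P(1)$. The claim follows because (A.1) reads
$$nM_n(\theta_n)=\overline W\,nM(\theta_n)+Z^{\mathsf T}u_n+\|u_n\|\,\mathbb G_n^Wr_{\theta_n-\theta_0}.$$

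For (A.4), take $\gamma=\frac12$ and $\mathcal F_n=\mathcal Q$, which gives $\|\mathbb G_n^W\|_{\mathcal Q}=O_P(1)$. By C1, $\nabla M=O_P(n^{-1/2})$ uniformly on the segment from $\theta_n^\circ$ to $\theta_n$. Now apply (A.1) at the two endpoints. ∎

**Lemma 2.** *Assume C1–C4. Let $S\supset\mathcal A$ be a set of coordinates. Let $b_0=0$, and let $b_1,\dots,b_p\in[0,\infty]$ be random with*
$$b_j\to_p0\quad(j\in S),\qquad b_j\to_p\infty\quad(j\notin S).\tag{A.6}$$
*If $\check\theta$ minimizes $K_n(\theta)=M_n(\theta)+n^{-1/2}\sum_{j\ge1}b_j|\beta_j|$ over $\Omega$, then*
$$n^{1/2}(\check\theta-\theta_0)=v+o_P(1),\qquad\text{where } v_S=-\mathbb A_{SS}^{-1}Z_S,\quad v_{S^c}=0.$$
*If also $S=\mathcal A$ and C5 holds, then $\mathrm{pr}(\check\theta_{\mathcal A^c}=0)\to1$.*

*Proof.* Inequalities below hold with probability tending to one. We have $M_n(\check\theta)\le K_n(\check\theta)\le K_n(\theta_0)=o_P(1)$, so $M(\check\theta)\to_p0$ by (A.2). Since $M$ is continuous on the compact set $\Omega$ and positive except at $\theta_0$, it follows that $\check\theta\to_p\theta_0$.

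Put $d=n^{1/2}(\check\theta-\theta_0)-v$ and $g=Z+\mathbb Av$. Then $v$ and $g$ are $O_P(1)$, $g_S=0$, and
$$Q(v+d)-Q(v)=g^{\mathsf T}d+\tfrac12d^{\mathsf T}\mathbb Ad.$$
Compare $\check\theta$ with $\theta_v=\theta_0+n^{-1/2}v\in\Omega$. Using (A.3) at both points and the triangle inequality for the penalty,

$$
0\ge n\{K_n(\check\theta)-K_n(\theta_v)\}\ge\tfrac12d^{\mathsf T}\mathbb Ad+\sum_{j\notin S}(b_j-|g_j|)|d_j|-\sum_{j\in S}b_j|d_j|-o_P(1+\|d\|^2).\tag{A.7}
$$

By (A.6), the first sum is nonnegative and the second is $o_P(1+\|d\|^2)$. Since $\mathbb A$ is positive definite, $\|d\|^2\le o_P(1)(1+\|d\|^2)$. Hence $d=o_P(1)$.

For the last assertion, compare $\check\theta$ with $\check\theta^\circ\in\Omega$. By (A.4),
$$
\Big(\min_{j\notin\mathcal A}b_j\Big)\|\check\theta-\check\theta^\circ\|\le\sum_{j\notin\mathcal A}b_j|\check\beta_j|\le n^{1/2}\{M_n(\check\theta^\circ)-M_n(\check\theta)\}\le O_P(1)\|\check\theta-\check\theta^\circ\|.
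$$
The minimum diverges, which forces $\check\theta=\check\theta^\circ$. ∎

*Proof of Theorem 1(a) and (b).* Lemma 2 with $S=\{0,\dots,p\}$ and no penalty shows that $\widetilde\theta$ and $\widetilde\theta^*$ are $\theta_0+O_P(n^{-1/2})$. Hence $b_j=n^{1/2}p'_{\lambda_n}(|\widetilde\beta_j|)$ satisfies (A.6) with $S=\mathcal A$, by Table 1 and the following expressions.

- ALASSO: $b_j=\lambda_n/|\widetilde\beta_j|=n^{1/2}\lambda_n/|n^{1/2}\widetilde\beta_j|$.
- SCAD: with probability tending to one, $b_j=0$ if $\beta_{0j}\ne0$ and $b_j=n^{1/2}\lambda_n$ otherwise.
- $L_q$: $b_j=qn^{1/2}\lambda_n|\widetilde\beta_j|^{q-1}=qn^{1-q/2}\lambda_n|n^{1/2}\widetilde\beta_j|^{q-1}$.

The same holds for the starred quantities. Apply Lemma 2 with each choice of $W_i$, and write $\xi_i=-\mathbb A_{11}^{-1}U_{\mathcal A}(D_i)$, which has mean zero and covariance $V$. The null coordinates of both estimators are $o_P(n^{-1/2})$, and

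$$
n^{1/2}(\widehat\theta-\theta_0)_{\mathcal A}=n^{-1/2}\sum_i\xi_i+o_P(1),\qquad n^{1/2}(\widehat\theta^*-\theta_0)_{\mathcal A}=n^{-1/2}\sum_iG_i\xi_i+o_P(1).
$$

Since $EG^2=2$, the central limit theorem gives the two unconditional limits. Subtracting,
$$n^{1/2}(\widehat\theta^*-\widehat\theta)_{\mathcal A}=n^{-1/2}\sum_i(G_i-1)\xi_i+o_P(1).$$
For almost every data sequence, $n^{-1}\sum_i\xi_i\xi_i^{\mathsf T}\to V$ and $\eta_n=n^{-1/2}\max_{i\le n}\|\xi_i\|\to0$. Given such a sequence, the Lindeberg sum for the leading term is at most
$$
\Big(n^{-1}\sum_i\|\xi_i\|^2\Big)\,E\{(G-1)^2I(\eta_n|G-1|>\epsilon)\mid\mathcal X\}\to0.
$$
So that term converges conditionally to $N(0,V)$.

By Markov's inequality, events whose probability tends to zero have conditional probability tending to zero in probability. The remainder is therefore conditionally negligible. Since the limit distribution function is continuous, (1) follows.

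Under C5, Lemma 2 makes the null coordinates of both estimators exactly zero with probability tending to one, and consistency keeps the nonzero coefficients away from zero. The same use of Markov's inequality gives the conditional statement in (b). ∎

### A.2 Justification for Convex Losses

For Theorem 1(c), it suffices to obtain both conclusions of Lemma 2 without C4 and C5.

For fixed $u$, the variable $\mathbb G_n^Wr_{u/\sqrt n}$ has mean zero and variance at most $2Pr_{u/\sqrt n}^2\to0$. By (A.1), the convex functions $nM_n(\theta_0+n^{-1/2}u)-Z^{\mathsf T}u$ thus converge pointwise in probability to $\frac12u^{\mathsf T}\mathbb Au$. Pointwise convergence in probability of convex functions to a finite deterministic limit is uniform on compact sets (Pollard 1991, Convexity Lemma). Hence (A.3) holds whenever $u_n=O_P(1)$.

A convex function bounded in absolute value by $C$ on a ball of radius $2R$ is $(2C/R)$-Lipschitz on the concentric ball of radius $R$. Applied to $u\mapsto nM_n(\theta_0+n^{-1/2}u)$, with $C=O_P(1)$, this gives (A.4).

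It remains to localize, which we do as in Hjort and Pollard (1993). With $d$ and $\theta_v$ as in the proof of Lemma 2, let $d'=d/\max(1,\|d\|)$ and $\theta'=\theta_v+n^{-1/2}d'$. This point lies between $\theta_v$ and $\check\theta$, so convexity gives $K_n(\theta')\le K_n(\theta_v)$ with probability tending to one. Since $v+d'=O_P(1)$, inequality (A.7) holds with $(\theta',d')$ in place of $(\check\theta,d)$. Thus $d'=o_P(1)$, and so $d=o_P(1)$. Exact zeros follow from (A.4) as before. ∎

### A.3 Justification of the Examples

In both examples $p=1$, $x$ is Bernoulli$(\frac12)$, $y$ is uniform on $[-1,1]$ and independent of $x$, and $\Omega=[-1,1]^2$. The loss has the form
$$\ell(y,t)=\tfrac12(y-t)^2-tf_t(y),\qquad\text{with } Ef_t(y)=0\text{ for all }t.$$
Then $PL_\theta=\frac16+\frac12E(\alpha+\beta x)^2$, $\theta_0=0$ and $\mathcal A=\{0\}$. Conditions C1, C3(a) and C3(b) hold with $U=-y(1,x)^{\mathsf T}$. For $\nu=0,1$, put
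$$w_\nu=\frac1{2n}\sum_{i:x_i=\nu}W_i,\qquad s_\nu=\frac1n\sum_{i:x_i=\nu}W_iy_i.$$
Then $w_\nu\to_p1/4$, and $n^{1/2}(s_0,s_1)$ converges in law to a pair of independent, centered, nondegenerate normal variables.

*Proof of Proposition 1(i).* Let $f_t(y)=yt\,\omega(t)$, where $\omega(t)=\sum_{k\ge0}2^{-k}\cos(13^k\pi t)$. This Weierstrass function is bounded and continuous, and its difference quotients are unbounded at every point (Titchmarsh 1939, Section 11.22). The classes in C2 and C3(d) are bounded subsets of a finite-dimensional space of bounded functions, and $|r_h|\le C\|h\|$. So C1–C3 hold.

With $\psi(t)=t+t^2\omega(t)$ and $F_\nu(t)=w_\nu t^2-s_\nu\psi(t)$, the criterion is
$$K_n(\alpha,\beta)=F_0(\alpha)+F_1(\alpha+\beta)+n^{-1/2}b_1|\beta|.$$
By Lemma 2, the initial slope and the regularized intercept $\check\alpha$ have nondegenerate normal limits at rate $n^{1/2}$. Hence the event
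$$\{b_1<\infty,\quad 0<|\check\alpha|<1,\quad s_0s_1<0\}$$
has probability tending to $1/2$.

Suppose that $\check\beta=0$ on this event. For $t$ near $\check\alpha$, comparing $(\check\alpha,0)$ with $(t,\check\alpha-t)$ and with $(\check\alpha,t-\check\alpha)$ gives
$$s_\nu\{\psi(t)-\psi(\check\alpha)\}\le C|t-\check\alpha|,\qquad\nu=0,1,$$
for a finite random $C$. As $s_0$ and $s_1$ have opposite signs, $\psi$ has bounded difference quotients at $\check\alpha\ne0$. Then so does $\omega$, a contradiction. Thus $\check\beta\neq0$ on the event, for either choice of $W_i$. ∎

*Proof of Proposition 1(ii).* Take $W_i=G_i$, and order the weights as $G_{(1)}\ge\dots\ge G_{(n)}$. Since $\sum_{j\le N}j^{-1/2}\ge N^{1/2}$, Fatou's lemma and the failure of C4 give
$$
T_n:=n^{-1/2}\sum_{j\le n}j^{-1/2}G_{(j)}\ge\int_0^\infty(N_s/n)^{1/2}ds\to\infty\quad\text{almost surely}.
$$
Choose $n_1\ge4$ and $n_{k+1}>4n_k$ such that $\mathrm{pr}(T_{n_k}>k^2)\to1$. The intervals $I_k=[n_k^{-1/2},2n_k^{-1/2}]$ are disjoint. Let $\phi_k:I_k\to[-1,1]^{n_k}$ be a continuous surjection, that is, a Peano curve. Define
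$$f_t(y)=k^{-1}\max_{j\le n_k}\,j^{-1/2}I\{\phi_{kj}(t)=y\}\quad\text{for }t\in I_k,$$
and $f_t=0$ for all other $t$. The loss is lower semicontinuous in $t$, so the minima are attained.

Each $f_t$ vanishes outside a finite set, so C3(c) holds. Whenever $y_1,\dots,y_m$ are distinct,
$$\sup_t\,m^{-1/2}\sum_{i\le m}f_t(y_i)\le\sup_k\,2k^{-1}\min(1,n_k/m)^{1/2}\to0\quad(m\to\infty).$$
For each $\theta$, the index $t=\alpha+\beta x$ takes at most two values and satisfies $|t|\le2^{1/2}\|\theta\|$. The term $tf_t$ therefore contributes $o(1)$ uniformly to the empirical processes in C2 and C3(d). The remaining least squares part is bounded and finite-dimensional, so C1–C3 hold.

Now let $n=n_k$, and choose $t\in I_k$ such that $\phi_k(t)$ lists the $y_i$ in decreasing order of their weights. The point $(t,0)$ carries no penalty, and
$$nK_n(t,0)\le nt^2(w_0+w_1)-nt(s_0+s_1)-T_n/k=O_P(1)-T_n/k\to_p-\infty.$$
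On the set where $\alpha\le0$ and $\alpha+\beta\le0$, the added term vanishes, so there
$$nK_n\ge-\sum_\nu \frac{ns_\nu^2}{4w_\nu}=-O_P(1).$$
Hence $\mathrm{pr}\{\max(\widehat\alpha^*,\widehat\alpha^*+\widehat\beta^*)>0\}\to1$ along $n_k$. Theorem 1(a), like the statement in MTC, would give $n^{1/2}\widehat\beta^*\to_p0$ and a centered nondegenerate normal limit for $n^{1/2}\widehat\alpha^*$. This probability would then tend to $1/2$. ∎
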